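\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ve}{\boldsymbol}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Vertex Distances and Frobenius Numbers of Random Knapsacks in Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study knapsack polyhedra with $n\to\infty$ uniformly random integer coefficients of size at most $H$, where $H$ may grow arbitrarily fast with $n$. For coefficients with random signs, the largest $\ell_\infty$-distance from a vertex to its nearest feasible lattice point, over all right-hand sides, is $\lceil(1+o(1))H^{1/(n-1)}\rceil-1$ with high probability. For positive coefficients and $H/n\to\infty$, the Frobenius number is asymptotic in probability to an explicit counting bound and obeys a central limit theorem. In the same setting we find the limit law of the vertex distance and of the worst normalised integer programming gap. As a corollary, a random set of positive integers of density $p\to0$ has Frobenius number $(3/(2\pi^2)+o(1))\,p^{-1}\log^2(1/p)$ with high probability, with Gaussian fluctuations.
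\end{abstract}

\section{Introduction}

For ${\ve a}\in\Z^n$ and $b\in\Z$ consider the knapsack polyhedron
\[
P({\ve a},b)=\{{\ve x}\in\R^n_{\ge0}:{\ve a}^T{\ve x}=b\}.
\]
Our standing assumptions are
\begin{equation}\label{adm}
n\ge2,\qquad a_i\ne0\ \ (1\le i\le n),\qquad \gcd(a_1,\dots,a_n)=1.
\end{equation}
The {\em vertex distance} of ${\ve a}$ is
\[
D({\ve a})=\max_b\ \max_{\ve v}\ \min_{{\ve z}\in P({\ve a},b)\cap\Z^n}\|{\ve v}-{\ve z}\|_\infty ,
\]
where $b$ runs over the integers with $P({\ve a},b)\cap\Z^n\neq\emptyset$, and ${\ve v}$ over the vertices of $P({\ve a},b)$. For a cost vector ${\ve c}$, the {\em integer programming gap} $\gap({\ve c},{\ve a})$ is the largest difference between the minima of ${\ve c}^T{\ve x}$ on $P({\ve a},b)\cap\Z^n$ and on $P({\ve a},b)$, over all $b$ for which both minima exist. Taking the supremum over the nonzero rational ${\ve c}$ for which the gap is defined, we have
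\begin{equation}\label{gapdist}
\gap({\ve a}):=\sup_{\ve c}\frac{\gap({\ve c},{\ve a})}{\|{\ve c}\|_1}\le D({\ve a}).
\end{equation}

For a positive integer $H$, let $Q(H)$ be the set of vectors satisfying (\ref{adm}) with $\|{\ve a}\|_\infty\le H$. Aliev, Henk and Oertel \cite{AHO} proved the optimal bound $D({\ve a})\le\|{\ve a}\|_\infty-1$. They also showed that, for fixed $n\ge3$, most vectors in $Q(H)$ have a much smaller vertex distance. The constants in their estimates depend on $n$ in an unspecified way. So the estimates do not apply when the number of variables grows with the size of the coefficients, for instance to $n$ random coefficients with $n$ binary digits each.

This paper determines the typical behaviour when $n$ grows. All limits are taken along an arbitrary sequence of pairs $(n,H)$ satisfying the stated conditions. An event holds {\em with high probability} (whp) if its probability tends to $1$. The constants implied by $\ll$, $\asymp$ and $O(\cdot)$ are absolute.

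\begin{theorem}\label{thm_signed}\hfill
\begin{itemize}
\item[(i)] Every ${\ve a}$ satisfying (\ref{adm}) has $D({\ve a})\ge\big\lceil\|{\ve a}\|_\infty^{1/(n-1)}\big\rceil-1$.
\item[(ii)] Fix $\epsilon>0$. Let $n\to\infty$, let $H\ge1$ be arbitrary, and let ${\ve a}$ be uniform in $Q(H)$. Then whp
\[
D({\ve a})\le\big\lceil(1+\epsilon)\|{\ve a}\|_\infty^{1/(n-1)}\big\rceil-1 .
\]
\end{itemize}
\end{theorem}

The two bounds often give the exact value. If $H\ge2$ and $H^{1/(n-1)}$ tends to a finite limit $x\notin\{2,3,\dots\}$, then $D({\ve a})=\lfloor x\rfloor$ whp. By (\ref{gapdist}), part (ii) also bounds the integrality gap for all costs and all right-hand sides at once. The threshold at $n\approx\log_2H$ is known for random partitioning problems with a single target; see Borgs, Chayes and Pittel \cite{BCP}.

For large $n$, almost every ${\ve a}\in Q(H)$ has entries of both signs. The classical case of positive entries behaves differently. Let $Q^+(H)=Q(H)\cap\Z^n_{>0}$. For ${\ve a}\in Q^+(H)$, the {\em Frobenius number} $g({\ve a})$ is the largest integer $b$ with $P({\ve a},b)\cap\Z^n=\emptyset$. The {\em genus} $g^*({\ve a})$ is the number of positive integers $b$ with this property. For $y>0$ put
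\[
\phi(y)=-\log(1-e^{-y}),\qquad u(y)=\frac{y}{e^y-1},\qquad h(y)=\phi(y)+u(y).
\]
Let $a_{(1)}\le\dots\le a_{(n)}$ be the entries of ${\ve a}$ in increasing order, and define
\[
\gamma({\ve a})=\sup_{\beta>0}\ \frac1\beta\Big(\log a_{(1)}-\sum_{i=2}^n\phi(\beta a_{(i)})\Big).
\]
Errors will be measured by the parameter
\[
N=\min\{n-1,\lfloor L_0\rfloor\},\qquad\text{where } L_0=\log(H/n).
\]
Note that $N\to\infty$ exactly when $n\to\infty$ and $H/n\to\infty$.

\begin{theorem}\label{thm_frob}\hfill
\begin{itemize}
\item[(i)] Every ${\ve a}\in\Z^n_{>0}$ satisfying (\ref{adm}) has $g({\ve a})+a_{(1)}\ge\gamma({\ve a})$.
\item[(ii)] There is an absolute constant $C$ such that, if $N\to\infty$ and ${\ve a}$ is uniform in $Q^+(H)$, then whp
\[
g({\ve a})+a_{(1)}\le\Big(1+C\,\frac{\log^2N}{N}\Big)\gamma({\ve a}).
\]
\end{itemize}
\end{theorem}

Computing $g({\ve a})$ is NP-hard \cite{RA}, whereas $\gamma({\ve a})$ is found by solving one monotone equation in one real variable.

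The error in Theorem \ref{thm_frob} is small enough to identify the limit distributions. Let $\xi$ be uniform on $[0,1]$. Define $\beta_0>0$, $G$ and $\sigma>0$ by
\begin{equation}\label{defG}
\E\,h(\beta_0\xi)=\frac{L_0}{n-1},\qquad
G=\frac{nH\,\E\,u(\beta_0\xi)}{\beta_0},\qquad
\sigma^2=\frac{\Var\,\phi(\beta_0\xi)}{n\,(\E\,u(\beta_0\xi))^2}.
\end{equation}

\begin{theorem}\label{thm_limit}
Let $N\to\infty$ and let ${\ve a}$ be uniform in $Q^+(H)$.
\begin{itemize}
\item[(i)] We have $\sigma^2\asymp1/N$, and both $(g({\ve a})-G)/(\sigma G)$ and $(g^*({\ve a})-G)/(\sigma G)$ converge in distribution to the standard normal law.
\item[(ii)] The ratio $\gap({\ve a})/D({\ve a})$ tends to $1$ in probability, and for every $t>0$
\[
\Prob\Big(D({\ve a})\le t\,\frac{nG}{H}\Big)\longrightarrow e^{-1/t}.
\]
\item[(iii)] If $L_0/n\to\infty$, then $G\sim e^{-2}nH^{n/(n-1)}$ and $\sigma^2\sim1/n$. If $L_0/n\to0$, then
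\[
G=\big(1+O(L_0/n)\big)\frac{3}{2\pi^2}\,\frac Hn\,L_0^2,\qquad
\sigma^2\sim\frac{24\,\zeta(3)}{\pi^2L_0}.
\]
\end{itemize}
\end{theorem}

Thus the typical vertex distance of a positive knapsack has order $n^2H^{1/(n-1)}$ in the first case of (iii), and order $\log^2(H/n)$ in the second.

For fixed $n\ge3$ and $H\to\infty$, Marklof \cite{Marklof} found the limit law of $g({\ve a})/(a_1\cdots a_n)^{1/(n-1)}$. Str\"ombergsson \cite{Str} showed that, for large $n$, this law is concentrated between $((n-1)!)^{1/(n-1)}$ and $1.757$ times that value. The covering theorem of Ordentlich, Regev and Weiss \cite{ORW} replaces $1.757$ by $1+o(1)$. In these results $H$ tends to infinity before $n$ does. Theorems \ref{thm_frob} and \ref{thm_limit} allow any joint growth with $n\to\infty$ and $H/n\to\infty$.

The opposite end of the range concerns the random numerical semigroups introduced by De Loera, O'Neill and Wilburne \cite{DOW}. Select each positive integer independently with probability $p$, and let $g_p$ and $g_p^*$ be the Frobenius number and the genus of the semigroup generated by the selected integers. Kravitz, Morales and Schildkraut \cite{KMS} proved that both have order $p^{-1}\log^2(1/p)$ whp; see also Bitonti and Kravitz \cite{BK}. We obtain the constant and the fluctuations.

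\begin{corollary}\label{cor_semi}
As $p\to0$, the random variable
\[
\sqrt{\log(1/p)}\,\Big(\frac{2\pi^2}{3}\cdot\frac{p\,g_p}{\log^2(1/p)}-1\Big)
\]
converges in distribution to the centred normal law of variance $24\zeta(3)/\pi^2$. The same holds with $g_p^*$ in place of $g_p$.
\end{corollary}

For $H<n^{11n}$, our proofs combine a count of nonnegative integer vectors with a few reserved coefficients that fill in the missing values. The use of reserved random elements goes back to Erd\H os and R\'enyi \cite{ER}. Counting with independent geometric variables is a standard device for partitions \cite{Fristedt}. Hermon and Olesker-Taylor \cite{HOT} used related arguments for unweighted distances in random abelian Cayley graphs.

For very large $H$, reserving even one coefficient loses too much. Our last theorem covers this range by comparing knapsack lattices with Haar random lattices, with constants independent of the dimension. Write $m=n-1$. For ${\ve a}\in\Z^n$ with $\gcd({\ve a})=1$ and $a_n\neq0$, the lattice
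\[
\Lambda_{\ve a}=\{{\ve x}\in\Z^{m}:a_1x_1+\dots+a_mx_m\equiv0\bmod |a_n|\}
\]
has determinant $|a_n|$. For a convex body $K$ and a lattice $\Lambda$ in $\R^m$, the covering radius $\mu(K,\Lambda)$ is the least $\mu>0$ with $\mu K+\Lambda=\R^m$. The corresponding covering density is
\[
\theta(K,\Lambda)=\mu(K,\Lambda)^m\,\vol(K)/\det\Lambda .
\]
Let $\nu_m$ be the Haar probability measure on lattices of determinant $1$ in $\R^m$.

\begin{theorem}\label{thm_transfer}
Let $n$ be sufficiently large and $H\ge n^{11n}$. Let $E\subset[-H,H]^n$ be an axis-parallel cube of side $Hn^{-4}$ on which the last coordinate has absolute value at least $Hn^{-4}$. Let $K\subset\R^m$ be a convex body, some translate of which contains $r[-1,1]^m$ and lies in $rn^4[-1,1]^m$, for some $r>0$. Then for every $t>0$
\begin{multline*}
\#\big\{{\ve a}\in E\cap\Z^n:\gcd({\ve a})=1,\ \theta(K,\Lambda_{\ve a})>(1+3/n)\,t\big\}\\
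\ll\big(\nu_m\{\Lambda:\theta(K,\Lambda)>t\}+e^{-n}\big)\vol(E).
\end{multline*}
\end{theorem}

In fixed dimension, the equidistribution of these lattices is due to Schmidt \cite{Schmidt} and Marklof \cite{Marklof}. Like Schmidt, we count integer matrices in a fundamental domain. To keep the constants uniform, we count their rows as dual lattice points in small cubes, which resembles a step in Ajtai's reduction \cite{Ajtai}.

We do not claim that the exponent $11$ or the error term $\log^2N/N$ is optimal, and we do not treat mean values.

\section{Coverings, subset sums and counting bounds}\label{sec_tools}

We may assume that the entries of ${\ve a}$ are independent and uniform on $\{\pm1,\dots,\pm H\}$ or on $\{1,\dots,H\}$, as appropriate. Indeed, such a vector has $\gcd({\ve a})>1$ with probability at most $\sum_{k\ge2}k^{-n}=o(1)$. We write $X=O_P(y)$ if $X/y$ is bounded in probability.

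We will use three known results. For positive ${\ve a}$ let
\[
S_{\ve a}=\{{\ve x}\in\R^m_{\ge0}:a_1x_1+\dots+a_mx_m\le1\}.
\]
If ${\ve a}$ satisfies (\ref{adm}), then by Kannan \cite{Kannan}
\begin{equation}\label{Kannan}
g({\ve a})+\|{\ve a}\|_1=\mu(S_{\ve a},\Lambda_{\ve a}).
\end{equation}
With $q=a_{(1)}$ and ${\ve a}^\circ=(a_{(2)},\dots,a_{(n)})^T$, Brauer and Shockley \cite{BS} showed that
\begin{equation}\label{BS}
g({\ve a})+q=\max_{r\in\Z/q\Z}\ \min\{{\ve z}^T{\ve a}^\circ:{\ve z}\in\Z^m_{\ge0},\ {\ve z}^T{\ve a}^\circ\equiv r\bmod q\}.
\end{equation}
Finally, Theorem 1.2 of \cite{ORW} implies that
\begin{equation}\label{ORW}
\sup_K\ \nu_m\{\Lambda:\theta(K,\Lambda)>m^3\}\longrightarrow0\qquad(m\to\infty),
\end{equation}
where $K$ runs over all convex bodies in $\R^m$.

The first lemma describes the effect of the reserved coefficients.

\begin{lemma}\label{lem_sums}
Let $I$ be a nonempty finite subset of an abelian group, and let $A_0$ be a subset with $|A_0\cap I|\ge\eta|I|$, where $\eta>0$. Let $r_1,\dots,r_k$ be independent random elements with $\Prob(r_j=y)\ge1/(2|I|)$ for all nonzero $y\in I-I$. Put $A_j=A_{j-1}\cup(A_{j-1}+r_j)$. There are absolute constants $c,C>0$ such that the following hold.
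\begin{itemize}
\item[(i)] With probability $1-O(e^{-ck})$ we have $|I\setminus A_k|\le\eta^{-1}e^{-ck}|I|$.
\item[(ii)] Suppose also that $I=\Z/q\Z$, that $\Prob(r_j=y)\le2/q$ for all $y$, and that $k\ge C(\log(2/\eta)+\log\log(3q))$. Then $A_k=\Z/q\Z$ with probability $1-O(e^{-ck})$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $x_j=|A_j\cap I|/|I|$. Condition on $A_{j-1}$ and suppose that $x=x_{j-1}<1$. Let $X|I|$ be the number of elements of $I\setminus A_{j-1}$ that lie in $(A_{j-1}\cap I)+r_j$. Then
\[
x_j\ge x+X,\qquad \E X\ge\tfrac12x(1-x),\qquad X\le\min\{x,1-x\}\le2x(1-x).
\]
So $X\ge x(1-x)/4$ with probability at least $1/8$. In that event the ratio $x/(1-x)$ grows by a factor of at least $(5-x)/(4-x)\ge5/4$, and the ratio never decreases. By Chernoff's bound, at least $k/16$ steps are of this kind with probability at least $1-e^{-k/64}$. This proves (i).

For (ii), use (i) on the first $\lfloor k/2\rfloor$ steps to reach $1-x_j\le1/8$. In each later step the conditional expectation of $1-x_j$ is at most $2(1-x_{j-1})^2$. Hence
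\[
4(1-x_j)\le\big(4(1-x_{j-1})\big)^2
\]
with conditional probability at least $1/2$. After $O(\log\log(3q))$ such steps we have $1-x_j<1/q$, that is, $x_j=1$. Chernoff's bound completes the proof.\qed
\end{proof}

Next we study the function behind $\gamma({\ve a})$. Put $w(y)=y^2e^y/(e^y-1)^2$. Direct computation gives
\begin{equation}\label{calc}
y\phi'=-u,\qquad yu'=u-w,\qquad yh'=-w,\qquad 0<u\le w\le1.
\end{equation}
In particular $\phi,u,h$ are decreasing, and $h$ decreases from $\infty$ to $0$. We also have
\begin{equation}\label{calc2}
-\log y\le\phi(y)\le\min\Big\{\log\Big(1+\frac1y\Big),\ \frac y2-\log y\Big\},\qquad
\int_0^\infty\!\phi=\int_0^\infty\! u=\frac{\pi^2}{6}.
\end{equation}
For ${\ve l}\in\R^m_{>0}$ and $L>0$ define
\[
T({\ve l},L)=\sup_{\beta>0}\frac1\beta\Big(L-\sum_{i=1}^m\phi(\beta l_i)\Big).
\]
The function $T$ is homogeneous of degree one in ${\ve l}$, and $\gamma({\ve a})=T({\ve a}^\circ,\log q)$ for $q\ge2$.

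\begin{lemma}\label{lem_T}
The supremum is attained at the unique $\beta=\beta({\ve l},L)$ with $\sum_ih(\beta l_i)=L$. With $U=U({\ve l},L)=\sum_iu(\beta l_i)$ we have
\begin{equation}\label{Tder}
T=\frac U\beta,\qquad\frac{\partial\log T}{\partial L}=\frac1U,\qquad0\le\frac{\partial U}{\partial L}\le1.
\end{equation}
Moreover, for every real $t$,
\begin{gather}
\#\{{\ve z}\in\Z^m_{\ge0}:{\ve l}^T{\ve z}\le t\}\le e^{L-\beta(T-t)},\label{Chernoff}\\
T({\ve l},L)\ge\frac me\,(e^Ll_1\cdots l_m)^{1/m}-\frac12\|{\ve l}\|_1.\label{Tvol}
\end{gather}
\end{lemma}

\begin{proof}
The derivative in $\beta$ of the maximised function is $\beta^{-2}(\sum_ih(\beta l_i)-L)$. This gives the maximiser, the identity $T=U/\beta$, and $\partial T/\partial L=1/\beta$. By (\ref{calc}),
\[
\frac{\partial U}{\partial L}=\frac{\sum_i(w-u)(\beta l_i)}{\sum_iw(\beta l_i)}\in[0,1].
\]
The left side of (\ref{Chernoff}) is at most $\sum_{\ve z}e^{\beta(t-{\ve l}^T{\ve z})}=\exp(\beta t+\sum_i\phi(\beta l_i))$, which equals the right side. For (\ref{Tvol}), evaluate the maximised function at $e\,(e^Ll_1\cdots l_m)^{-1/m}$ and use $\phi(y)\le y/2-\log y$.\qed
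\end{proof}

In the next two lemmas $N\le m$ is a sufficiently large integer. We call ${\ve l}\in\R^m$ {\em regular} if
\[
1/N\le l_1\le\dots\le l_m\qquad\text{and}\qquad i/2-\log N\le l_i\le2i+\log N\quad(1\le i\le m).
\]
Then $l_i\ge i/4$ for $i>4\log N$, and $l_i\le3N$ for $i\le N$. For regular vectors the bound (\ref{Chernoff}) is nearly attained.

\begin{lemma}\label{lem_count}
Let ${\ve l}$ be regular and $N/2\le L\le13N\log N$. If $m>N$, assume also that $L\le3N$. Then
\[
N^{-14}\ll\beta\ll1/N,\qquad U\asymp N,
\]
and $\beta\asymp1/N$ if $m>N$. Moreover, for an absolute constant $C$,
\[
\#\{{\ve z}\in\Z^m_{\ge0}:{\ve l}^T{\ve z}\le(1+C/N)\,T({\ve l},L)\}\ge e^L/\sqrt N .
\]
\end{lemma}

\begin{proof}
Treating the indices $i\le4\log N$ separately and using (\ref{calc2}), we get
\[
\sum_ih(30\,l_i/N)\le O(\log^2N)+\frac{4N}{30}\cdot\frac{\pi^2}{3}<\frac N2 .
\]
Hence $\beta\le30/N$, and so $U\ge Nu(90)$. Next, $L\ge N\phi(3\beta N)\ge-N\log(3\beta N)$ gives $\beta\ge e^{-L/N}/(3N)$, which proves both lower bounds for $\beta$. We also have
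\begin{equation}\label{expsum}
\sum_ie^{-\beta l_i/2}\ll N.
\end{equation}
This is trivial for $m=N$, and follows from $\beta\gg1/N$ and regularity for $m>N$.

Let $z_1,\dots,z_m$ be independent, with $\Prob(z_i=j)=(1-e^{-\beta l_i})e^{-j\beta l_i}$ for $j\ge0$. Put $Y_i=\beta l_iz_i$ and $Y=\sum_iY_i$. Then
\[
\E Y_i=u(\beta l_i),\qquad\Var\,Y_i=w(\beta l_i),\qquad\E Y_i^3\le6(1+\beta l_i)^3e^{-\beta l_i}.
\]
All three quantities are $\ll e^{-\beta l_i/2}$. By (\ref{calc}) and (\ref{expsum}),
\[
N\ll U=\E Y\le\Var\,Y\ll N,\qquad\sum_i\E|Y_i-\E Y_i|^3\ll N.
\]
The Berry--Esseen theorem therefore applies to $Y$ with error $O(N^{-1/2})$. It gives $\Prob(U\le Y\le U+C_1)\ge N^{-1/2}$ for a large absolute constant $C_1$.

Each vector ${\ve z}$ in this event has probability $\exp(-\sum_i\phi(\beta l_i)-Y)\le e^{-L}$, and satisfies ${\ve l}^T{\ve z}\le(1+C_1/U)T$. The count follows.\qed
\end{proof}

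\begin{lemma}\label{lem_res}
Let ${\ve l}$ be regular, and let $q$ be an integer with $N/2\le\log q\le12N\log N$. If $m>N$, assume also that $\log q\le2N$. Let $r_1,\dots,r_m\in\Z/q\Z$ be independent, with $1/(2q)\le\Prob(r_i=y)\le2/q$ for all $y$. Then, with probability $1-o(1)$ uniformly as $N\to\infty$, every residue has the form $\sum_ir_iz_i$ with ${\ve z}\in\Z^m_{\ge0}$ and
\begin{equation}\label{resbound}
{\ve l}^T{\ve z}\le\big(1+O(\log^2N/N)\big)\,T({\ve l},\log q).
\end{equation}
\end{lemma}

\begin{proof}
Let $Z=N^{17}$ and $\eta=1/(3ZN)$. Choose $k\asymp\log N$ large enough for Lemma \ref{lem_sums} (ii), and put $L=\log q+k\log Z+\log N$. Lemma \ref{lem_count} applies both to $L$ and to $\log q$. Since $L-\log q\ll\log^2N$, (\ref{Tder}) shows that the vectors counted in Lemma \ref{lem_count} for $L$ satisfy (\ref{resbound}).

There are at least $qZ^k$ of these vectors. Their coordinates are smaller than $Z$, because $T({\ve l},L)\ll N^{15}$ and $l_1\ge1/N$. Replace their first $k$ coordinates by zero. This map is at most $Z^k$-to-one, so we obtain a deterministic set $\mathcal B$ of $q$ vectors that satisfy (\ref{resbound}) and vanish in the first $k$ coordinates.

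If ${\ve z},{\ve z}'\in\mathcal B$ differ in coordinate $i$, then any congruence $(z_i-z_i')r\equiv y\bmod q$ has at most $Z$ solutions $r$. So the two vectors give the same residue with probability at most $2Z/q$. The expected number of ordered pairs in $\mathcal B^2$ with equal residues is thus at most $3Zq$. With probability at least $1-1/N$, there are at most $3ZNq$ such pairs. By the Cauchy--Schwarz inequality, $\mathcal B$ then yields at least $\eta q$ different residues.

Apply Lemma \ref{lem_sums} (ii) to this set of residues and to $r_1,\dots,r_k$. With probability $1-o(1)$, every residue is reached by changing some of the first $k$ coordinates of a vector in $\mathcal B$ to $1$. This increases ${\ve l}^T{\ve z}$ by $O(\log^2N)$, while $T({\ve l},\log q)=U/\beta\gg N^2$.\qed
\end{proof}

\section{Proof of Theorem \ref{thm_signed}}

For (i), we may permute the entries and change the signs of ${\ve a}$ and $b$ so that $a_n=\|{\ve a}\|_\infty$. The nonnegative integer combinations of $a_1,\dots,a_m$ reach all residues modulo $a_n$. So for every large $b$ the polyhedron $P({\ve a},b)$ contains an integer point, and it has the vertex $(b/a_n){\ve e}_n$. Hence every residue modulo $a_n$ equals $\sum_{i\le m}a_iz_i$ for some $z_i\in\{0,\dots,\lfloor D({\ve a})\rfloor\}$. Thus $(\lfloor D({\ve a})\rfloor+1)^m\ge a_n$, which gives (i).

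We turn to (ii). Whp $\|{\ve a}\|_\infty\ge H/2$, and $\epsilon$ is arbitrary. It is therefore enough to show that whp
\[
D({\ve a})\le s:=\lceil(1+\epsilon)H^{1/m}\rceil-1.
\]
Note that $s\ge1$.

\medskip
{\em The case $H<n^{11n}$.} We will prove that whp
\begin{equation}\label{interval}
[-H,H]\cap\Z\ \subset\ \{{\ve a}^T{\ve z}:{\ve z}\in\{0,\dots,s\}^n\}.
\end{equation}
This suffices. Every vertex has the form $(b/a_j){\ve e}_j$ with $b/a_j\ge0$. Put $t=\lfloor b/a_j\rfloor$, and use (\ref{interval}) to write $b-ta_j={\ve a}^T{\ve z}$. Then ${\ve z}+t{\ve e}_j$ is a feasible integer point within distance $s$ of the vertex.

If $H\le\sqrt n$, then whp each of $\pm1,\dots,\pm H$ is an entry of ${\ve a}$, and (\ref{interval}) holds. Assume now that $H>\sqrt n$. Reserve three disjoint groups of $k=\lceil n^{2/3}\rceil$ coordinates. For large $n$ we have $H^{1/m}\le n^{12}$, so $s\le n^{13}$ and
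\[
(s+1)^{n-3k}\ge(1+\epsilon)^{n-3k}\,n^{-36k}\,H\ge H.
\]
Fix a set $\mathcal B$ of $H$ vectors in $\{0,\dots,s\}^n$ that vanish on the reserved coordinates.

Two different vectors in $\mathcal B$ give the same value ${\ve a}^T{\ve z}$ with probability at most $1/(2H)$. So whp at most $nH$ ordered pairs in $\mathcal B^2$ give equal values. Since $\E({\ve a}^T{\ve z})^2\le ns^2H^2$, whp at least half of the vectors in $\mathcal B$ have $|{\ve a}^T{\ve z}|\le n^{3/5}sH$. By the Cauchy--Schwarz inequality, these vectors give at least $H/(4n)$ different values. Hence there is an interval $I=\{y+1,\dots,y+H\}$ with $|y|\le2n^{3/5}sH$ in which the values have density at least $n^{-15}$.

Apply Lemma \ref{lem_sums} (i) to the first reserved group. Whp the resulting set $A$ of values satisfies $|I\setminus A|\le e^{-c'k}H$, with an absolute constant $c'>0$.

Put $H'=\lfloor H/2\rfloor$ and $I'=\{y+H'+1,\dots,y+H\}$. Whp at least $k/5$ entries of the second group lie in $[1,H']$; condition on which ones do. For $x\in I'$ and such an entry $a_i$ we have $x-a_i\in I$. The events $x-a_i\notin A$ are independent, each of probability at most $3e^{-c'k}$. Since $k^2\ge n^{4/3}$ and $\log H\ll n\log n$,
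\[
H\,(3e^{-c'k})^{k/5}\longrightarrow0.
\]
So whp every element of $I'$ is attained.

Whp the third group has at least $k/10$ entries in $[H/4,H']$ and at least $k/10$ entries in $[-H',-H/4]$. Add the entries of one sign one at a time, each up to $s$ times. As $|I'|\ge H'$, consecutive translates of $I'$ leave no integer uncovered. They extend at least $ksH/40$ in each direction. Since $k/n^{3/5}\to\infty$, this proves (\ref{interval}).

\medskip
{\em The case $H\ge n^{11n}$.} Here we use Theorem \ref{thm_transfer}, whose proof in Section \ref{sec_transfer} is independent of the other results. Divide $[-H,H]^n$ into cubes of side $Hn^{-4}$. Discard the cubes containing a point whose last coordinate is smaller than $H/n$ in absolute value. They form a proportion $O(1/n)$. For a remaining cube $E$ with centre ${\ve y}$, put
\[
K=\Big\{{\ve x}\in[-1,1]^m:\Big|\sum_{i\le m}y_ix_i\Big|\le|y_n|/2\Big\}.
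\]
This body contains $(2n^2)^{-1}[-1,1]^m$. For ${\ve x}$ uniform in $[-1,1]^m$, the sum $\sum_{i\le m}y_ix_i$ has a symmetric unimodal distribution on $[-nH,nH]$. Hence $\vol(K)\ge2^m/(2n^2)$. Summing the bound of Theorem \ref{thm_transfer} over the cubes and using (\ref{ORW}), we find that whp $\theta(K,\Lambda_{\ve a})\le2n^3$, where $K$ belongs to a cube $E$ containing ${\ve a}$. Then
\[
\mu:=\mu(K,\Lambda_{\ve a})\le\tfrac12(4n^5H)^{1/m}.
\]

For ${\ve a}\in E$ and ${\ve x}\in K$ we have $|\sum_{i\le m}a_ix_i|\le|a_n|$. So the vector in ${\ve a}^\perp$ with first $m$ coordinates ${\ve x}$ lies in $[-1,1]^n$. It follows that, for every $b\in\Z$, each point of the hyperplane ${\ve a}^T{\ve x}=b$ is within $\ell_\infty$-distance $\mu$ of an integer point of this hyperplane.

By the law of large numbers, whp the sums of $|a_i|$ over the positive and over the negative entries have ratio $1+o(1)$. So there is ${\ve p}\in{\ve a}^\perp$ with all coordinates in $[\mu,(1+o(1))\mu]$. Given a vertex ${\ve v}$, take an integer point ${\ve z}$ of the hyperplane within distance $\mu$ of ${\ve v}+{\ve p}$. Then for all $i$
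\[
0\le z_i-v_i\le(2+o(1))\mu\le(1+o(1))H^{1/m}.
\]
Thus ${\ve z}$ is feasible. Since $H^{1/m}\to\infty$, the right side is at most $s$ for large $n$.\qed

\section{Proof of Theorem \ref{thm_frob}}

Write $q=a_{(1)}$. If $q=1$, both sides of (i) vanish. Otherwise, by (\ref{BS}), at least $q$ vectors ${\ve z}\in\Z^m_{\ge0}$ satisfy ${\ve z}^T{\ve a}^\circ\le g({\ve a})+q$. Now (\ref{Chernoff}) with $L=\log q$ gives (i).

For (ii), write $a_i=\lceil H\xi_i\rceil$, where the $\xi_i$ are independent and uniform on $(0,1]$. Put $\tilde q=qn/H$.

\begin{lemma}\label{lem_order}
As $N\to\infty$, the variable $\tilde q$ converges in distribution to the exponential law of mean $1$. Whp $a_{(1)}<a_{(2)}$, $1/N\le\tilde q\le\frac18\log N$, and
\begin{equation}\label{order}
\frac i2-\log N\le\frac nH\,a_{(i+1)}\le2i+\frac12\log N\qquad(1\le i\le m).
\end{equation}
\end{lemma}

\begin{proof}
We have $0\le na_{(i)}/H-n\xi_{(i)}\le n/H\to0$ and $\Prob(n\xi_{(1)}>t)\to e^{-t}$. This gives the claims about $\tilde q$. The minimum is attained twice with probability at most
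\[
\binom n2H^{-2}\sum_{j=0}^{H-1}(1-j/H)^{n-2}\ll n/H.
\]
For $x\ge0$, Chernoff's bound gives
\[
\Prob(n\xi_{(i+1)}>2i+x)\le e^{-(2i+x)/8},\qquad\Prob(n\xi_{(i+1)}<i/2)\le e^{-i/6}.
\]
Sum the first bound over all $i$ with $x=\frac14\log N$, and the second over $i>2\log N$. Both sums tend to zero, and (\ref{order}) follows.\qed
\end{proof}

{\em The case $H<n^{11n}$.} The entries of ${\ve a}^\circ$ act in (\ref{BS}) both as weights and as residues. We separate these two roles by rounding.

Condition on the minimum being attained once, on its position, and on its value $q$, where $1/N\le\tilde q\le\frac18\log N$. The other $m$ entries are then independent and uniform on $\{q+1,\dots,H\}$. Divide this set into intervals, each with at least $q$ and fewer than $2q$ elements, and condition also on the interval containing each entry. The residues of the entries modulo $q$ remain independent. Each takes every value with probability between $1/(2q)$ and $2/q$.

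Let ${\ve l}$ be $n/H$ times the vector of right endpoints of the intervals containing the $m$ entries, in increasing order. Let ${\ve l}'=(n/H){\ve a}^\circ$. Then
\[
\tilde q\le l_i'\le l_i\le l_i'+2\tilde q\le3l_i'.
\]
By Lemma \ref{lem_order}, whp ${\ve l}$ is regular. The number $L=\log q=L_0+\log\tilde q$ satisfies the assumptions of Lemma \ref{lem_res}. That lemma and (\ref{BS}) show that whp
\begin{equation}\label{rounded}
\frac nH\,(g({\ve a})+q)\le\big(1+O(\log^2N/N)\big)\,T({\ve l},L).
\end{equation}

It remains to replace ${\ve l}$ by ${\ve l}'$. Let $\beta=\beta({\ve l},L)$. By the definition of $T$ and (\ref{calc}),
\[
\beta\big(T({\ve l},L)-T({\ve l}',L)\big)\le\sum_i\int_{l_i'}^{l_i}u(\beta x)\frac{dx}{x}
\le\sum_iu(\beta l_i/3)\min\Big\{2,\frac{6\tilde q}{l_i}\Big\}.
\]
The terms with $i\le4\log N$ contribute $O(\log N)$. Those with $4\log N<i\le N$ contribute $O(\tilde q\log N)$. If $m>N$, then $\beta\gg1/N$, and the remaining terms contribute at most $(24\tilde q/N)\sum_iu(\beta i/12)\ll\tilde q$. The total is $O(\log^2N)$. Since $\beta T({\ve l},L)\gg N$ by Lemma \ref{lem_count},
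\[
\frac nH\,\gamma({\ve a})=T({\ve l}',L)\ge\big(1-O(\log^2N/N)\big)\,T({\ve l},L).
\]
Together with (\ref{rounded}), this proves (ii) in the present case.

\medskip
{\em The case $H\ge n^{11n}$.} Now $N=m$. Whp ${\ve a}\in[Hn^{-2},H]^n$. Divide this region into cubes of side $Hn^{-4}$. For a cube with upper corner ${\ve y}$ take $K=S_{\ve y}$. Then
\[
[0,1/(nH)]^m\subset K\subset[0,n^2/H]^m,
\]
so Theorem \ref{thm_transfer} applies. For ${\ve a}$ in the cube we have $K\subset S_{\ve a}$ and $y_i\le(1+n^{-2})a_i$. Also $\vol(K)=1/(m!\,y_1\cdots y_m)$. By (\ref{Kannan}), (\ref{ORW}) and Stirling's formula, whp
\[
g({\ve a})+q\le\mu(K,\Lambda_{\ve a})\le(4n^3\,m!\,a_1\cdots a_n)^{1/m}
=\Big(1+O\Big(\frac{\log n}{n}\Big)\Big)\frac me(a_1\cdots a_n)^{1/m}.
\]
On the other hand, $\|{\ve a}\|_1\le nH\le(Hn^{-2})^{n/m}\le(a_1\cdots a_n)^{1/m}$. So (\ref{Tvol}) gives
\[
\gamma({\ve a})\ge\Big(\frac me-\frac12\Big)(a_1\cdots a_n)^{1/m}.
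\]
The last two displays prove (ii).\qed

\section{Proof of Theorem \ref{thm_limit}}

We keep the notation of the previous section. For $f\in\{\phi,u,h\}$ write $\bar f=\E f(\beta_0\xi)$. We first show that
\begin{equation}\label{moments}
\bar u\asymp\frac Nn,\qquad\Var\,\phi(\beta_0\xi)\asymp\frac Nn,\qquad
\E|f(\beta_0\xi)-\bar f|^j\ll\frac Nn\quad(j=2,3).
\end{equation}

Suppose that $\beta_0\le1$. Then $L_0=m\bar h\ge mh(1)$, so $N\asymp n$. Also $u(1)\le\bar u\le1$. By (\ref{calc}),
\begin{equation}\label{loglip}
|f(y)-f(y')|\le|\log(y/y')|\qquad(y,y'>0),
\end{equation}
and $|\phi(y)-\phi(y')|\ge u(1)|\log(y/y')|$ for $y,y'\le1$. These inequalities give (\ref{moments}).

Suppose that $\beta_0>1$. Then $\E f(\beta_0\xi)^j=\beta_0^{-1}\int_0^{\beta_0}f^j\asymp1/\beta_0$ for $j=1,2,3$. In particular $N\asymp L_0\asymp n/\beta_0$. The events $\beta_0\xi\le1/4$ and $\beta_0\xi\ge1/2$ have probabilities $1/(4\beta_0)$ and at least $1/2$, so $\Var\,\phi(\beta_0\xi)\gg1/\beta_0$. Again (\ref{moments}) follows.

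In both cases $\beta_0\ll n/N$. Hence
\begin{equation}\label{Gsize}
\sigma^2\asymp1/N,\qquad G\gg N^2H/n.
\end{equation}

Next put $\hat f=\sum_{i=2}^nf(\beta_0a_{(i)}/H)$. We claim that
\begin{equation}\label{empirical}
\hat f-m\bar f=\sum_{i=1}^n\big(f(\beta_0\xi_i)-\bar f\big)+O_P(\log N).
\end{equation}
Since $f$ is positive and decreasing, the rounding error $\sum_i(f(\beta_0\xi_i)-f(\beta_0a_i/H))$ is nonnegative. Its expectation is at most
\[
n\int_0^{1/H}f(\beta_0x)\,dx\ll\frac nH\log\Big(2+\frac H{\beta_0}\Big)\ll L_0e^{-L_0}.
\]
For $\beta_0\le1$, the last step uses $-\log\beta_0\le\bar h=L_0/m$ and $L_0\gg n$. For $\beta_0>1$, it uses $H/\beta_0\asymp Ne^{L_0}$.

The term omitted from $\hat f$ satisfies $f(\beta_0q/H)-\bar f=O_P(\log N)$. For $\beta_0\le1$ this follows from (\ref{loglip}) and Lemma \ref{lem_order}. For $\beta_0>1$ it follows from (\ref{calc2}), since $\bar f\ll1$ and $\beta_0q/H\asymp\tilde q/N$. This proves (\ref{empirical}). In particular $\hat f=m\bar f+O_P(\sqrt N)$.

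We now expand $\gamma({\ve a})$. Let ${\ve x}={\ve a}^\circ/H$ and $L=\log q=m\bar h+O_P(1)$. By Lemma \ref{lem_T}, $\beta({\ve x},\hat h)=\beta_0$ and $U({\ve x},\hat h)=\hat u$. By (\ref{Tder}), uniformly for $s$ between $\hat h$ and $L$,
\begin{equation}\label{Usize}
U({\ve x},s)=m\bar u+O_P(\sqrt N).
\end{equation}
Using $m\bar u\asymp N$ and $h=\phi+u$, we obtain
\begin{align*}
\log\frac{\gamma({\ve a})}{H}&=\log\frac{\hat u}{\beta_0}+\int_{\hat h}^L\frac{ds}{U({\ve x},s)}\\
&=\log\frac{m\bar u}{\beta_0}+\frac{(\hat u-m\bar u)+(L-\hat h)}{m\bar u}+O_P(1/N)\\
&=\log\frac GH-\frac{1}{m\bar u}\sum_{i=1}^n\big(\phi(\beta_0\xi_i)-\bar\phi\big)+O_P\Big(\frac{\log N}{N}\Big).
\end{align*}
The normalised sum in the last line has variance $(n/m)^2\sigma^2$. It satisfies Lyapunov's condition by (\ref{moments}). So $(\gamma({\ve a})-G)/(\sigma G)$ is asymptotically standard normal. By (\ref{Gsize}), $q/G=O_P(N^{-2})$. Theorem \ref{thm_frob} therefore gives
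\[
g({\ve a})=\big(1+O_P(\log^2N/N)\big)\gamma({\ve a}).
\]
As $\log^2N/N=o(\sigma)$, this proves (i) for $g({\ve a})$.

For the genus, put $t=(1-\log^2N/N)\gamma({\ve a})$. Each representable integer $b\le t$ has the form ${\ve z}^T{\ve a}^\circ+jq$ with ${\ve z}^T{\ve a}^\circ\le t$ and $0\le j\le t/q$. By (\ref{Chernoff}) and (\ref{Usize}), whp the number of such $b$ is at most
\[
(t+q)\exp\big(-U({\ve x},L)\log^2N/N\big)\le(t+q)/N.
\]
So $t-(t+q)/N\le g^*({\ve a})\le g({\ve a})$ whp, which completes (i).

\medskip
For (ii), let $a_j=q$, ${\ve c}=-{\ve e}_j$ and $b=g({\ve a})+q$. The integer program is feasible. All its solutions have $z_j=0$, because $g({\ve a})$ is not representable. The linear relaxation has value $-b/q$. Hence
\begin{equation}\label{Dlower}
D({\ve a})\ge\gap({\ve a})\ge g({\ve a})/q+1.
\end{equation}

For the upper bound, assume (\ref{order}). Put $i_0=\lceil8\log N\rceil+1$ and $\rho=a_{(i_0)}$. Then $\rho\ll(H/n)\log N$, and $a_{(i+1)}\le7a_{(i)}$ for $i_0\le i<n$. So the greedy algorithm writes every integer $0\le r<a_{(n)}$ as
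\begin{equation}\label{greedy}
r={\ve a}^T{\ve z}'+r',\qquad{\ve z}'\in\{0,\dots,6\}^n,\quad0\le r'<\rho.
\end{equation}

Let $b$ be representable, let ${\ve v}=(b/a_k){\ve e}_k$ be a vertex, and write $g=g({\ve a})$. If $b\le g$, then $P({\ve a},b)\subset[0,g/q]^n$. If $b>g$, write $b-g-1=ta_k+r$ with an integer $t\ge0$ and $0\le r<a_k$, and apply (\ref{greedy}) to $r$. Choose ${\ve z}''\in\Z^n_{\ge0}$ with ${\ve a}^T{\ve z}''=g+1+r'$. Then $t{\ve e}_k+{\ve z}'+{\ve z}''$ is an integer point of $P({\ve a},b)$. We have $-g/q-1\le t-b/a_k\le0$, and all coordinates of ${\ve z}'+{\ve z}''$ lie in $[0,6+(g+\rho)/q]$. Thus
\begin{equation}\label{Dupper}
D({\ve a})\le6+(g+\rho)/q.
\end{equation}

By (i) and (\ref{Gsize}), $g/G\to1$, $\rho/G\to0$ and $q/G\to0$ in probability. So (\ref{Dlower}) and (\ref{Dupper}) show that $D({\ve a})$ and $\gap({\ve a})$ are both asymptotic in probability to $G/q=(nG/H)/\tilde q$. Lemma \ref{lem_order} now gives (ii).

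\medskip
It remains to prove (iii). If $L_0/n\to\infty$, then $\beta_0\to0$. Hence $\bar u\to1$, $\bar h=2-\log\beta_0+o(1)$ and $\Var\,\phi(\beta_0\xi)\to\Var\log\xi=1$. Thus $1/\beta_0\sim e^{-2}(H/n)^{1/m}\sim e^{-2}H^{1/m}$, and the first claim follows from (\ref{defG}).

If $L_0/n\to0$, then $\beta_0\to\infty$. By (\ref{calc2}),
\[
\beta_0\bar h=\frac{\pi^2}{3}+O(e^{-\beta_0/2}),\qquad\beta_0\bar u=\frac{\pi^2}{6}+O(e^{-\beta_0/2}).
\]
Moreover,
\[
\beta_0\Var\,\phi(\beta_0\xi)\longrightarrow\int_0^\infty\phi^2=\int_0^1\frac{\log^2(1-x)}{x}\,dx=2\zeta(3).
\]
Substituting these relations into (\ref{defG}) gives the second claim.\qed

\section{Proof of Corollary \ref{cor_semi}}

Let $H=\lceil p^{-2}\rceil$, and let $n$ be a Poisson variable with mean $-H\log(1-p)$. Draw $a_1,\dots,a_n$ independently and uniformly from $\{1,\dots,H\}$. Each integer in this range then occurs among the $a_i$ independently with probability $p$. So the set of entries of ${\ve a}$ is distributed as the set of selected integers up to $H$.

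We have $n=pH(1+O_P(\sqrt p))$, and hence $L_0=\log(1/p)+O_P(\sqrt p)$. Condition on $n$ and apply Theorem \ref{thm_limit}. Part (iii) gives
\[
G=\big(1+O_P(\sqrt p)\big)\frac{3\log^2(1/p)}{2\pi^2p},
\]
and $\sigma^2\log(1/p)\to24\zeta(3)/\pi^2$ in probability. In particular $g({\ve a})<H$ whp. In that event the selected integers larger than $H$ are already representable, so $g_p=g({\ve a})$ and $g^*_p=g^*({\ve a})$. Part (i) completes the proof.\qed

\section{Proof of Theorem \ref{thm_transfer}}\label{sec_transfer}

Replacing $E$ by $-E$ if necessary, assume that the last coordinate is positive on $E$. Translate $K$ so that $r[-1,1]^m\subset K\subset rn^4[-1,1]^m$. Put $\delta=n^{-7}$ and $R=n^{10}$.

We first discard the vectors ${\ve a}$ for which $\Lambda_{\ve a}$ contains a point ${\ve x}\ne{\ve 0}$ with $\|{\ve x}\|_\infty\le R$. Such an ${\ve a}$ is orthogonal to an integer vector $({\ve x},x_n)$ with $|x_n|\le n^5R$. There are at most $n^5(3R)^n$ of these vectors. Each is orthogonal to at most $2n^4\vol(E)/H$ integer points of $E$. So the number of discarded vectors is at most
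\[
2n^9(3/n)^n\,\vol(E)\le e^{-n}\,\vol(E).
\]
Let $\mathcal A$ be the set of the remaining vectors counted in the theorem.

Let $\mathcal W$ be the set of real $n\times m$ matrices $W$ whose upper $m\times m$ block $W_0$ is invertible. The subscript $0$ will always denote this block. To $W$ we attach the lattice $\Gamma(W)=W_0\Z^m$ and the vector ${\ve a}(W)\in\R^n$ defined by
\[
{\ve a}(W)^TW={\ve 0}^T,\qquad a_n(W)=|\det W_0|.
\]
The group $\mathrm{GL}_m(\Z)$ acts freely on $\mathcal W$ by right multiplication. It preserves $\Gamma(W)$, ${\ve a}(W)$ and Lebesgue measure. Let $\mathcal F$ be a measurable fundamental domain. For every measurable $E'\subset\R^m\times\R_{>0}$ we have
\begin{multline}\label{Siegel}
\vol\{W\in\mathcal F:{\ve a}(W)\in E',\ \theta(K,\Gamma(W))>t\}\\
=\zeta(2)\cdots\zeta(m)\ \vol(E')\ \nu_m\{\Lambda:\theta(K,\Lambda)>t\}.
\end{multline}
To see this, write $\tau=|\det W_0|$. By the Minkowski--Siegel volume formula \cite{Siegel}, Lebesgue measure on the matrices $W_0$ modulo $\mathrm{GL}_m(\Z)$ is $\zeta(2)\cdots\zeta(m)\,\tau^{m-1}\,d\tau\,d\nu_m$. For fixed $W_0$, the last row of $W$ is $-\tau^{-1}(a_1(W),\dots,a_m(W))W_0$. This substitution has Jacobian $\tau^{1-m}$, and (\ref{Siegel}) follows. Note that $\zeta(2)\cdots\zeta(m)<3$ for all $m$.

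Let $\mathcal B$ be the set of all integer $n\times m$ matrices whose columns form a basis of ${\ve a}^\perp\cap\Z^n$ for some ${\ve a}\in\mathcal A$. Such a matrix $B$ has ${\ve a}(B)={\ve a}$ and $\Gamma(B)=\Lambda_{\ve a}$. Define the cell
\[
\mathcal U(B)=\{B+XB_0:X\in[-\delta,\delta]^{n\times m}\}\subset\mathcal W .
\]
Its volume is $(2\delta)^{nm}|\det B_0|^n$, and $\mathcal U(BV)=\mathcal U(B)V$ for $V\in\mathrm{GL}_m(\Z)$. The bases belonging to one vector ${\ve a}$ form one orbit. So the volumes of $\mathcal U(B)\cap\mathcal F$ over these bases add up to the volume of one cell, and
\begin{equation}\label{unfold}
|\mathcal A|=\int_{\mathcal F}\ \sum_{B\in\mathcal B:\ W\in\mathcal U(B)}\frac{1}{(2\delta)^{nm}|\det B_0|^n}\ dW.
\end{equation}
We will bound the integrand and then its support.

Let $W=B+XB_0\in\mathcal U(B)$. Write ${\ve a}={\ve a}(B)$, $\Gamma=\Gamma(W)$ and $\tau=\det\Gamma$. The eigenvalues of $X_0$ have modulus at most $m\delta$, so
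\begin{equation}\label{det}
(1-m\delta)^m\le\tau/a_n\le(1+m\delta)^m.
\end{equation}
The matrix $Y=(W-B)W_0^{-1}$ satisfies $Y=X-YX_0$. Hence its entries have absolute value at most $\delta'=\delta/(1-m\delta)$. Moreover $\Lambda_{\ve a}=(I-Y_0)\Gamma$, where $I$ is the identity matrix. Since ${\ve a}$ was not discarded, every nonzero point of $\Gamma$ has Euclidean length at least $R/2$.

Banaszczyk's transference theorem \cite{Ban} states that the minimum length of an $m$-dimensional lattice, multiplied by the Euclidean covering radius of its dual, is at most $m/2$. So the dual lattice $\Gamma^*$ has covering radius at most $m/R\le\delta n^{-2}$. Its Voronoi cells have volume $1/\tau$. Consequently any cube of side $2\delta'$ contains at most
\[
(2\delta'+2\delta n^{-2})^m\,\tau\le(2\delta)^m(1+2n^{-2})^m\,\tau
\]
points of $\Gamma^*$.

Each of the $n$ rows of $BW_0^{-1}=WW_0^{-1}-Y$ belongs to $\Gamma^*$ and lies in such a cube, which depends only on $W$. So, for fixed $W$, the sum in (\ref{unfold}) has at most $e^2(2\delta)^{nm}\tau^n$ terms. By (\ref{det}), each term has $(\tau/|\det B_0|)^n\le e$. The integrand is therefore at most $e^3$.

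To locate the support, note that ${\ve a}^TWW_0^{-1}={\ve a}^TY$, because ${\ve a}^TB={\ve 0}^T$. In coordinates, this reads
\[
a_i(W)=\frac{\tau}{a_n}\big(a_i-({\ve a}^TY)_i\big)\qquad(1\le i\le m).
\]
Together with (\ref{det}), it gives $\|{\ve a}(W)-{\ve a}\|_\infty\ll n^2\delta H=Hn^{-5}$. So ${\ve a}(W)$ lies in a cube $E'$, concentric with $E$, whose side is larger by a factor $1+O(1/n)$. For large $n$ the last coordinate is positive on $E'$, and $\vol(E')\ll\vol(E)$.

Finally, $\pm Y_0K\subset m\delta'n^4r[-1,1]^m\subset2n^{-2}K$, and so $(I-Y_0)K\subset(1+2n^{-2})K$. Applying $I-Y_0$ to the covering $\mu(K,\Gamma)K+\Gamma=\R^m$, we obtain
\[
\theta(K,\Lambda_{\ve a})\le(1+2n^{-2})^m\,\frac{\tau}{a_n}\,\theta(K,\Gamma)\le(1+3/n)\,\theta(K,\Gamma).
\]
Hence $\theta(K,\Gamma)>t$.

The integrand in (\ref{unfold}) thus vanishes outside the set measured in (\ref{Siegel}). We conclude that
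\[
|\mathcal A|\ll\vol(E)\,\nu_m\{\Lambda:\theta(K,\Lambda)>t\}.
\]
Adding the discarded vectors proves the theorem.\qed

\end{document}
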